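# Sharp Limits on the Noise Amplification of Basis Path Sets in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a network with $m$ edges, $H$ hidden nodes and depth $L$, the values of $m-H$ basis paths determine the values of all paths. We ask how much independent errors in the basis paths are amplified. Every acyclic network has a basis path set that multiplies the error variance by at most $2L-1$. We prove that this constant is optimal even when real coefficients are allowed: in randomly pruned networks, every basis has average amplification at least $2L-1-o(1)$. We also determine what extra paths can achieve in these networks. With $(1+\varepsilon)(m-H)$ paths, the optimal average amplification is $L-\varepsilon L^2/4$ for $0<\varepsilon\le 2/L$ and $1/\varepsilon$ for $\varepsilon\ge 2/L$, up to a factor $1+3/L+o(1)$. The lower bounds come from the maximum principle for electrical networks.

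## 1 Introduction

The value of a path in a ReLU network is the product of its weights, and it does not change when a hidden node is rescaled. Algorithm G-SGD [1] therefore trains the values of a set of basis paths. Zhu, Meng, Chen and Ma [2] described such sets by path addition and path removal. For fully connected networks without edge skipping, they constructed $d=m-H$ basis paths from which any path is obtained by $O(L)$ operations. Their Algorithm HBPS covers some networks with edge skipping. More general networks are treated in [3,4].

The number $d$ is a dimension, so it cannot be reduced. What may be improved is the representation. Each of the $O(L)$ basis paths in it contributes its own error, so accuracy deteriorates with depth. Can a better basis prevent this? If not, how many extra paths are needed?

Related questions have been studied in other fields. Barycentric spanners [5] are bases with coefficients in $[-1,1]$, and they are used to predict the running times of program paths [6]. Volumetric spanners [7] bound the sum of squared coefficients, which is the amplification of independent errors. With $k\ge d$ vectors, this sum can always be made at most $d/(k-d+1)$ [8,9]. Lower bounds for related design problems are known for specially chosen real vectors [9,10]. These do not apply to paths, which are $0/1$ vectors that can be recombined at every shared node. Indeed, Hadamard designs [11] remove the amplification entirely in some networks. We know of no earlier lower bound on this amplification that grows with the depth and holds for all real bases of paths.

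This paper has three contributions.

1) The worst case, over all networks of depth $L$, of the best amplification with $m-H$ paths is exactly $2L-1$ (Theorem 1). It is attained by the construction of [2], once its random choices are made carefully.

2) The general bound of [8,9] is tight for paths up to a factor $1+3/L$, as soon as the redundancy $\varepsilon$ is at least $2/(L+3)$ (Theorem 2).

3) For tree-like networks we find the whole trade-off between redundancy and average amplification, up to the same factor (Theorem 2). It has a jump at $\varepsilon=0$ and a change of regime at $\varepsilon L=2$.

Interpreting variance as electrical resistance is classical for block designs [12]. We apply it locally to long paths. The main new ingredient is an inequality between the resistance of an edge and the redundancy of the paths through it (Lemma 4).

## 2 Basic Knowledge

### 2.1 Networks and spanning lists

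**Definition 1** (network) A network is a finite directed acyclic graph $G$ with edge set $E$ and no isolated nodes. Its sources are inputs, its sinks are outputs, and its other nodes are hidden. The set of input-output paths is $P$, and the depth $L$ is the largest number of edges in a path. Directed paths, including single edges, are identified with their incidence vectors in $\mathbb R^E$. The path space is the linear span of $P$.

The path space has dimension $d=m-H$. This known fact also follows from Lemma 1 below.

**Definition 2** (spanning list and basis) A spanning list $B$ is a list of paths from $P$, possibly with repetitions, that spans the path space. It is a basis if it has $d$ entries. Sums over $b\in B$ count repeated entries separately.

A basis in which all paths have integer coefficients is a basis path set in the sense of [2]. Our lower bounds also cover all other bases.

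### 2.2 Variance of a path

**Definition 3** (variance) For $x$ in the path space, let
$$\operatorname{var}(B,x)=\min\Big\{\sum_{b\in B}c_b^2:\ \sum_{b\in B}c_b\,b=x\Big\}.$$
Its maximum and its average over $x\in P$ are $\operatorname{var}_{\max}(B)$ and $\operatorname{var}_{\rm avg}(B)$.

If $A_0$ is the matrix with rows $b\in B$, then $\operatorname{var}(B,x)=x^\top(A_0^\top A_0)^+x$, where $+$ denotes the pseudoinverse. So the square root of the variance is a Euclidean norm.

The logarithm of the absolute value of a path is a linear function of its incidence vector. Suppose these logarithms are known on $B$ up to independent centered errors of variance one. Then $\operatorname{var}(B,p)$ is the variance of the best linear unbiased reconstruction for $p$.

As an example, take the fully connected network with widths $1,2,1,\dots,2,1$ and $t$ layers of width two. After a linear change of coordinates, its paths are the vectors $(1,s)$ with $s\in\{\pm1\}^t$. One possible output of [2] consists of a path $b_0$ and the $t$ paths $b_i$ that differ from it in one node. The path opposite to $b_0$ is $b_1+\dots+b_t-(t-1)b_0$, which has variance $t+(t-1)^2$. If $t+1$ is a power of two, the rows of a normalized Hadamard matrix form another basis, in which every path has variance $1$. Thus the choice of basis matters, and depth alone forces no amplification.

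### 2.3 Tree-like networks

**Definition 4** (regular network) An $(L,D)$-regular network has layers $O^0,\dots,O^L$ with $n$ nodes each. Consecutive layers are joined by a simple $D$-regular bipartite graph directed forward, and there are no other edges. Thus $m=LnD$ and $H=(L-1)n$.

**Definition 5** (tree-like network) The ball of a node is the subgraph induced by the nodes within undirected distance $D^9$ of it. The node is clean if its ball is a tree. An $(L,D)$-regular network is tree-like if at most $n/D$ of its nodes are not clean.

From now on $L\ge2$ and $\varepsilon$ are fixed. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $D\to\infty$ and are uniform in $n$, $G$ and $B$.

**Property 1** Prune the fully connected network of width $n=DN$ as follows. Split each layer into $D$ blocks of size $N$. Between any two blocks in consecutive layers, keep an independent uniformly random perfect matching. For fixed $L$ and $D$, the result is tree-like with probability tending to one as $N\to\infty$.

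**Proof:** There are at most $((L+1)DN)^j$ possible cycles of length $j$. For $N>j$, each survives with probability at most $(N-j)^{-j}$. So the expected number of cycles of length at most $2D^9+1$ is bounded independently of $N$.

The ball of a node that is not clean contains such a cycle. All degrees are at most $2D$, so each cycle lies in a bounded number of balls. Hence the expected number of nodes that are not clean is bounded. Markov's inequality finishes the proof, because $n/D=N$. ∎

**Property 2** Let $p$ be a uniformly random path of a regular network, and let $\Pi$ be the orthogonal projection onto the path space. Then $\mathbb E\,pp^\top\succeq (L/m)\,\Pi$.

**Proof:** The path $p=(e_1,\dots,e_L)$ is a forward random walk from a uniform input. Fix $w\in\mathbb R^E$. For a hidden node $v$, let $h(v)$ be the expected $w$-weight of the walk from $v$ onward. Put $h=0$ on inputs and outputs, and let $w'_{(u,v)}=w_{(u,v)}+h(v)-h(u)$.

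Every path has the same weight under $w$ and $w'$, so $\Pi w'=\Pi w$. For $i\ge2$, the variable $w'_{e_i}$ has conditional mean zero given the earlier edges. Therefore
$$\mathbb E(w^\top p)^2=\sum_i\mathbb E(w'_{e_i})^2=\frac{\|w'\|^2}{nD}\ge\frac Lm\|\Pi w\|^2.\qquad ∎$$

## 3 Variance of the Basis Path Representation

We begin with the upper bound, which uses the direct and cross edges of [2]. In [2], the path that is extended by the cross edges at a node is picked at random. The example in Section 2.2 shows the cost of picking the same path many times, so we pick a different one at every node.

**Lemma 1** Every network of depth $L$ has a basis $B$ of $m-H$ paths in which every path has coefficients in $\{0,\pm1\}$, with at most $2L-1$ of them nonzero. In particular, $\operatorname{var}_{\max}(B)\le2L-1$.

**Proof:** If a hidden node has only one entering edge, contract that edge and keep any parallel edges. On the path space, the deleted coordinate is the sum of the coordinates of the edges leaving the node. So the contraction preserves the paths and their linear relations. It also preserves $m-H$ and does not increase the depth. We may therefore assume that every hidden node has at least two entering edges.

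Choose one direct edge leaving each hidden node, and call the other $m-H$ edges cross edges. Let $\operatorname{suf}(v)$ be the path from a hidden node $v$ to an output along direct edges. It is empty if $v$ is an output. For hidden $v$, let $U(v)$ be the set of hidden nodes $u$ such that $\operatorname{suf}(u)$ visits $v$. This includes $v$ itself.

At least $2|U(v)|$ edges have their head in $U(v)$, and exactly $|U(v)|-1$ of them are direct. Process the hidden nodes in topological order, and assign to $v$ a cross edge $f(v)$ with head in $U(v)$ that has not been assigned before. This is possible, because an earlier node that received such an edge must lie in $U(v)\setminus\{v\}$.

Let $\operatorname{pre}(u)$ be empty for an input $u$. For a cross edge $e=(u,v)$, define
$$b_e=\operatorname{pre}(u)+e+\operatorname{suf}(v).$$
For hidden $v$, let $\operatorname{pre}(v)$ be the part of $b_{f(v)}$ that ends at $v$. This recursion follows the topological order, and it gives $b_{f(v)}=\operatorname{pre}(v)+\operatorname{suf}(v)$. The paths $b_e$ are linearly independent by triangularity, since $e$ is the last cross edge of $b_e$.

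Let $p$ have edges $e_i=(v_{i-1},v_i)$, and put $p_i=e_1+\dots+e_i+\operatorname{suf}(v_i)$. Then $p_1=b_{e_1}$. The difference $p_i-p_{i-1}$ is zero if $e_i$ is direct, and is $b_{e_i}-b_{f(v_{i-1})}$ otherwise. Hence
$$p=b_{e_1}+\sum_{i\ge2,\ e_i\text{ cross}}\big(b_{e_i}-b_{f(v_{i-1})}\big).$$
The added paths are distinct, and so are the removed paths because $f$ is injective. ∎

For the lower bound, we first study paths in a tree. The restriction of a vector to a set $F$ of edges is obtained by deleting its other coordinates.

**Lemma 2** Let $T$ be an oriented tree, $F$ a set of its edges, and $\eta>0$. Let each row of a matrix $A$ be the restriction to $F$ of a directed path in $T$. Put
$$Q=(A^\top A+\eta I)^{-1},\qquad \sigma_b=1-b^\top Qb\quad\text{for each row }b.$$
Let $x$ be the restriction of any directed path in $T$, and write $R=x^\top Qx$ and $c_b=b^\top Qx$. Then
$$|c_b|\le R,\qquad |c_b|\le1-\sigma_b,\qquad |c_b|(1-|c_b|)\le\sigma_bR.\tag{1}$$

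**Proof:** After contracting the edges outside $F$, we may assume that $F$ contains all edges. We claim that any two directed paths $x,y$ satisfy
$$|y^\top Qx|\le x^\top Qx.\tag{2}$$

Let $x\neq0$ run from $s$ to $t$, and put $w=Qx$. Since $T$ is a tree, there is a function $\pi$ on the nodes with $w_{(u,v)}=\pi(v)-\pi(u)$. For every directed path $y$, the number $y^\top w$ is the increase of $\pi$ between its ends.

Apply the linear map $(u,v)\mapsto\mathbf 1_v-\mathbf 1_u$ to the equation $\eta w+\sum_b(b^\top w)b=x$. This gives $\mathcal L\pi=\mathbf 1_t-\mathbf 1_s$. Here $\mathcal L$ is the Laplacian of the connected graph that has conductance $\eta$ on every tree edge and a link of conductance one between the ends of every row. By the maximum principle, $\pi(s)\le\pi(v)\le\pi(t)$ for all $v$. This proves (2).

The first two inequalities in (1) are (2) for the pair $b,x$, taken in both orders. For the third, note that $\sigma_b>0$ because $Q^{-1}\succ bb^\top$. Deleting row $b$ replaces $Q$ by $Q'=Q+Qbb^\top Q/\sigma_b$. Thus
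$$b^\top Q'x=c_b/\sigma_b,\qquad x^\top Q'x=R+c_b^2/\sigma_b.$$
Apply (2) to $Q'$ and multiply by $\sigma_b$. ∎

We call $\sigma_b$ the slack of $b$. It measures how well the other rows predict $b$. By (1), a row with small slack has a coefficient close to $0$, $1$ or $-1$, unless $R$ is large.

We now transfer this to a tree-like network. Let $B$ be a spanning list with $k=O(m)$ entries. Let $F$ be the set of edges that lie on at most $D^4$ entries, so that
$$m-|F|\le kL/D^4=O(m/D^4).\tag{3}$$
Let $A$ consist of the columns of $A_0$ in $F$. For a parameter $\eta\in[D^{-3},1]$, define $Q$ and $\sigma_b\in(0,1]$ by the formulas of Lemma 2. Vectors are restricted to $F$ whenever they are multiplied by $Q$.

If $A_0^\top c=p$, then $p^\top Qp=c^\top AQA^\top c\le\|c\|^2$. Hence
$$\operatorname{var}(B,p)\ge p^\top Qp.\tag{4}$$

For the ball $T$ of a clean node, let $A_T$ keep the rows whose full paths lie in $T$. Put $Q_T=(A_T^\top A_T+\eta I)^{-1}$. The columns of $A_T$ outside $T$ vanish, so Lemma 2 applies to $Q_T$. Also $Q_T\succeq Q$, so the slacks defined by $Q_T$ are at most the slacks $\sigma_b$.

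**Lemma 3** Let $T$ be the ball of a clean node $v$, and let $x,y$ be directed paths all of whose nodes are within distance $2L$ of $v$. For large $D$,
$$|y^\top(Q-Q_T)x|\le\tau:=2LD^3e^{-D/(2L)}.$$

**Proof:** Put $\Lambda=LD^4$ and $J=D^8$. The positive semidefinite matrices $M=A^\top A$ and $M_T=A_T^\top A_T$ have nonnegative entries and row sums at most $\Lambda$. So their spectra lie in $[0,\Lambda]$. On this interval, the polynomial
$$q(z)=\sum_{j<J}\frac{(\Lambda-z)^j}{(\Lambda+\eta)^{j+1}}$$
differs from $1/(z+\eta)$ by at most $\eta^{-1}(\Lambda/(\Lambda+\eta))^J\le D^3e^{-D/(2L)}$.

Each multiplication by $M$ extends the support of a vector by distance at most $L$. Since $(J+2)L\le D^9$, only rows inside $T$ contribute to $M^jx$ for $j<J$. Hence $q(M)x=q(M_T)x$. The claim follows because $\|x\|\,\|y\|\le L$. ∎

**Theorem 1** Every basis $B$ of a tree-like $(L,D)$-regular network satisfies
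$$\operatorname{var}_{\rm avg}(B)\ge2L-1-o(1).$$
Consequently, over all networks of depth $L$, the supremum of the least $\operatorname{var}_{\max}(B)$ of a basis is exactly $2L-1$.

**Proof:** We may assume that $\operatorname{var}_{\rm avg}(B)\le2L$. Take $\eta=D^{-3}$.

First, we show that the total slack is small. The rows of $A_0$ are independent, so Property 2 gives
$$2L\ge\frac Lm\operatorname{tr}(A_0^\top A_0)^+=\frac Lm\operatorname{tr}(A_0A_0^\top)^{-1}.$$
Thus $\eta(A_0A_0^\top+\eta I)^{-1}$ has trace at most $2\eta m$. The slacks are the diagonal entries of $I-AQA^\top=\eta(AA^\top+\eta I)^{-1}$. The difference of these two matrices has norm at most one and rank at most $m-|F|$. By (3),
$$\sum_b\sigma_b=O(m/D^3).$$

Secondly, we discard a few paths. Call an edge $e$ bad if $e\notin F$ or $\sum_{b\ni e}\sigma_b>1/D$. Every row has at most $L$ edges, so there are $O(m/D^2)=O(n/D)$ bad edges. Call $p\in P$ typical if

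- its nodes are clean and are incident with no bad edge, and
- no entry of $B$ contains two consecutive edges of $p$.

A random path visits a given node with probability $1/n$, so the first condition fails with probability $O(1/D)$. The entries of $B$ contain at most $mL$ pairs of consecutive edges, and each pair lies on a random path with probability $1/(nD^2)$. So the second condition fails with probability at most $L^2/D$. It remains to prove $\operatorname{var}(B,p)\ge2L-1-o(1)$ for typical $p$, and we may assume $\operatorname{var}(B,p)\le2L$.

Thirdly, we show that the coefficients near $p$ are almost integers. Let $T$ be the ball of the input node of $p$. Put $R=p^\top Q_Tp$ and $c=A_TQ_Tp$. By (4) and Lemma 3,
$$\|c\|^2\le R\le\operatorname{var}(B,p)+\tau=O(1).\tag{5}$$
Moreover $A_T^\top c=p-\eta Q_Tp$, and $\|\eta Q_Tp\|^2\le\eta R=o(1)$.

Let $e$ be any edge incident with a node of $p$. It is not bad, and all rows through it lie in $T$. Call a row $b$ large if $|c_b|>1/2$. By (1), each large row through $e$ has $|c_b|\ge1-2R/D$. Each other row through $e$ has $|c_b|\le2R\sigma_b$, and these bounds sum to at most $2R/D$. Therefore
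$$\sum_{b\ni e,\ b\text{ large}}c_b=\begin{cases}1+o(1),&e\in p,\\ o(1),&e\notin p.\end{cases}\tag{6}$$

Finally, we find $2L-1$ large rows. Write the edges of $p$ as $e_i=(v_{i-1},v_i)$. By (6), some large row $b_i$ through $e_i$ has a positive coefficient. For $i<L$, this row does not contain $e_{i+1}$, so it leaves $v_i$ by an edge $f_i\notin p$. Applying (6) to $f_i$ gives a large row $b_i'$ through $f_i$ with a negative coefficient.

Since $T$ is a tree, a directed path through $f_i$ cannot visit $v_j$ for $j>i$. So $b_1,\dots,b_L$ are distinct, and so are $b'_1,\dots,b'_{L-1}$. The two groups are disjoint because their signs differ. Hence
$$\|c\|^2\ge(2L-1)(1-2R/D)^2,$$
and (5) proves the first assertion. The second follows from Property 1 and Lemma 1. ∎

Theorem 1 also limits every extension of HBPS to arbitrary patterns of edge skipping. Add a common source and a common sink to a tree-like network, and place each node in a layer of its own, in topological order. Any two layers are now either fully connected or not joined, and the network equals its own substructure graph in the sense of [2]. Its depth is $L+2$, and all variances are unchanged.

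## 4 Redundant Paths and an Algorithm to Choose Them

We now allow $(1+\varepsilon)d$ paths, where $\varepsilon>0$. The answer is described by the following function.

**Definition 6** (trade-off function) For real $z$, let
$$\varphi(z)=\begin{cases}1-z/4,&z\le2,\\ 1/z,&z\ge2.\end{cases}$$

This function is decreasing, convex and $\tfrac14$-Lipschitz. The extra paths supply a total slack of about $\varepsilon m$. The next lemma says how much of it an edge must use in order to have small resistance.

**Lemma 4** In the setting of Lemma 2, for $e\in F$ put
$$R_e=e^\top Qe,\qquad S_e=\sum_{b\ni e}\sigma_b\,(1+3\,b^\top Qe).$$
Then $R_e\ge\varphi(S_e+\eta)$.

**Proof:** Write $R=R_e>0$ and $c_b=b^\top Qe$. Let $\beta=0$ if $R\le1/2$, and $\beta=(2-1/R)^2$ otherwise. We claim that every row satisfies
$$\sigma_b(1+3c_b)\ge c_b/R-\beta c_b^2.\tag{7}$$

Suppose that $c_b\ge0$. The third and the first inequalities in (1) give
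$$\sigma_b(1+3c_b)\ge\frac{c_b(1-c_b)(1+3c_b)}R=\frac{c_b}R+c_b^2\,\frac{2-3c_b}R\ge\frac{c_b}R+c_b^2\Big(\frac2R-3\Big).$$
The number $2/R-3+\beta$ is positive for $R\le1/2$ and equals $(1-1/R)^2$ otherwise. This proves (7) in this case.

Suppose that $c_b=-\gamma<0$. By (1), $0<\sigma_b\le1-\gamma$. If $\gamma\le1/3$, the left side of (7) is nonnegative. Otherwise it is at least
$$(1-\gamma)(1-3\gamma)=(1-2\gamma)^2-\gamma^2.$$
In both cases it is at least $-\gamma^2$. If $R\le1$, then $\gamma^2\le\gamma/R$. If $R\ge1$, then $\gamma^2\le\beta\gamma^2$. So (7) holds again.

Now sum (7) over the rows through $e$, using
$$\sum_{b\ni e}c_b=e^\top A^\top AQe=1-\eta R,\qquad \sum_bc_b^2=e^\top QA^\top AQe\le R.$$
We obtain $S_e+\eta\ge1/R-\beta R$. The right side is $1/R$ for $R\le1/2$ and $4-4R$ otherwise. In both cases $\varphi$ maps it to $R$. Since $\varphi$ is decreasing, the lemma follows. ∎

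The correction $3\,b^\top Qe$ in $S_e$ is what produces the exact function $\varphi$. It costs little, because its sum along a whole row is at most $3$.

**Lemma 5** Every spanning list $B$ with at most $(1+\varepsilon)d$ entries in a tree-like $(L,D)$-regular network satisfies
$$\operatorname{var}_{\rm avg}(B)\ge L\,\varphi((L+3)\varepsilon)-o(1).$$

**Proof:** Use $F$, $A$ and $Q$ from Section 3, now with $\eta=D^{-1/2}$. Extend $Q$ by zeros to all edges. The projection $I-\Pi$ has rank $H\le m/D$, and $\|Q\|\le1/\eta$. By (4) and Property 2,
$$\operatorname{var}_{\rm avg}(B)\ge\frac Lm\operatorname{tr}(Q\Pi)\ge\frac Lm\Big(\operatorname{tr}Q-\frac H\eta\Big)=\frac Lm\operatorname{tr}Q-o(1).\tag{8}$$
If $\operatorname{tr}Q\ge m$, we are done. Otherwise (3) gives
$$\sum_b\sigma_b=k-|F|+\eta\operatorname{tr}Q\le\varepsilon m+o(m).$$

Define $R_e$ and $S_e$ from this $Q$ by the formulas of Lemma 4. Exchanging the order of summation gives
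$$\sum_{e\in F}S_e=\sum_b\sigma_b\big(|b\cap F|+3\,b^\top Qb\big)\le(L+3)\varepsilon m+o(m).\tag{9}$$

Let $F_0$ be the set of edges in $F$ with a clean tail. Then $|F\setminus F_0|\le n$, so $|F_0|=m-o(m)$. Since $1+3z\ge-9z^2/4$ and $0<\sigma_b\le1$, every $e\in F$ satisfies
$$S_e\ge-\tfrac94\sum_b(b^\top Qe)^2\ge-\tfrac94R_e\ge-\frac9{4\eta}.$$
As $n/\eta=o(m)$, the bound in (9) also holds for the sum over $F_0$.

For $e\in F_0$, apply Lemma 4 to $Q_T$, where $T$ is the ball of the tail of $e$. By Lemma 3, replacing $Q_T$ by $Q$ changes each of $R_e$, $\sigma_b$ and $b^\top Qe$ by at most $\tau$, for all $b\ni e$. Since $|b^\top Q_Te|\le1$, it changes $S_e$ by at most $7D^4\tau=o(1)$. Hence $R_e\ge\varphi(S_e)-o(1)$ uniformly on $F_0$. Jensen's inequality now gives
$$\operatorname{tr}Q\ge\sum_{e\in F_0}R_e\ge m\,\varphi((L+3)\varepsilon)-o(m).$$
Substituting this in (8) completes the proof. ∎

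For $\varepsilon L\ge2$, the matching upper bound is known. We recall its short proof.

**Lemma 6** [8,9] For every network and every $k\ge d$, there is a spanning list $B$ with $k$ entries and $\operatorname{var}_{\max}(B)\le d/(k-d+1)$.

**Proof:** Choose $B$ to maximize the determinant of $M=\sum_bbb^\top$ on the path space. Fix $p\in P$ and put $a=p^\top M^{-1}p$. Replacing an entry $b$ by $p$ multiplies the determinant by
$$(1-b^\top M^{-1}b)(1+a)+(b^\top M^{-1}p)^2\le1.$$
Summing over $b$ gives $(k-d)(1+a)+a\le k$, which is the claim. ∎

For $\varepsilon L<2$, it is better to spend almost all extra paths on a sub-network with a fraction $\alpha=\varepsilon L/2$ of the edges. Every remaining edge is measured by a single path, and a few more paths calibrate the two parts against each other. Unbalanced designs are already known to be useful in experiments with two factors [13]. We use the following algorithm to prove existence and make no claim about its running time.

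**Algorithm RPS** (redundant path selection)

**Input:** An $(L,D)$-regular network $G$ with $D$ large, and $0<\varepsilon<2/L$

**Output:** A spanning list $B$ with $d+\lfloor\varepsilon d\rfloor$ entries

*% Step 1. (The redundant part) %*

Put $\alpha=\varepsilon L/2$, $D'=\lceil\alpha D\rceil$, $K=\lceil\sqrt D\rceil$ and $j=\lfloor\varepsilon d\rfloor-LnK$.

Split the edges between each pair of consecutive layers into $D$ perfect matchings. Let $G'$ keep the first $D'$ matchings of each pair. Its path space has dimension $d'=LnD'-H$.

Apply Lemma 6 to $G'$ to obtain a list $B'$ with $d'+j$ entries. Set $B=B'$.

*% Step 2. (The remaining edges) %*

The first matchings form $n$ disjoint paths, called rails. For every edge $e=(u,v)$, let $b_e$ follow a rail to $u$, take $e$, and follow a rail from $v$.

Append $b_e$ to $B$ for every $e\notin G'$.

*% Step 3. (Calibration) %*

For hidden $v$, let $\mu(v)$ be the average incidence vector of the paths in $G'$ from $v$ to an output. Put $\mu=0$ on inputs and outputs. For every edge $e=(u,v)$ of $G$, let $x_e=e+\mu(v)-\mu(u)$.

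**For** $l=1,\dots,L-1$ do

&emsp;Choose a union $E_l$ of $K$ of the $D'$ matchings of $G'$ leaving $O^l$, so as to minimize
$$\frac1n\sum_{u\in O^l}\operatorname{var}\Big(B',\ \frac1K\sum_{e=(u,v)\in E_l}x_e\Big).\tag{10}$$

&emsp;Append $b_e$ to $B$ for every $e\in E_l$.

**End For**

Append $K$ copies of every rail, and output $B$.

**Lemma 7** The output of Algorithm RPS satisfies $\operatorname{var}_{\rm avg}(B)\le L-\varepsilon L^2/4+o(1)$.

**Proof:** The list has $d'+j+(d-d')+LnK=d+\lfloor\varepsilon d\rfloor$ entries. It spans the path space, because each of the $d-d'$ paths of Step 2 introduces its own new edge. Since $j=(\varepsilon+o(1))m$ and $d'=(\alpha+o(1))m$,
$$\operatorname{var}_{\max}(B')\le W:=\frac{d'}{j+1}=\frac\alpha\varepsilon+o(1).$$

For hidden $v$, let $r_v$ be the rail through $v$, and let $g_v$ be $\mu(v)$ minus the part of that rail after $v$. Put $r_v=g_v=0$ at all other nodes. Every edge $e=(u,v)$ satisfies
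$$x_e=b_e-r_u+g_v-g_u.\tag{11}$$
The vector $g_v+r_v$ is an average of paths of $G'$ when $v$ is hidden. So $g_v$, and hence $x_e$ for $e\in G'$, lie in the path space of $G'$. Thus (10) is well defined. We also have $p=\sum_{e\in p}x_e$ for every path $p$. At each hidden node, the vectors $x_e$ of the leaving edges of $G'$ sum to zero.

First, we bound the main part of a uniformly random path $p$ of $G$. Put
$$X=\sum_{e\in p\cap G'}x_e,\qquad Y=\sum_{e\in p\setminus G'}b_e.$$
From the second edge of $p$ onward, each contribution to $X$ has conditional mean zero given the earlier edges. Since $\operatorname{var}(B',\cdot)$ is a quadratic form, the cross terms vanish in expectation, and
$$\mathbb E\operatorname{var}(B',X)=\frac1{nD}\sum_{e\in G'}\operatorname{var}(B',x_e).$$
The same calculation for a random path of $G'$ gives
$$\frac1{nD'}\sum_{e\in G'}\operatorname{var}(B',x_e)\le W.\tag{12}$$
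Represent $X$ by $B'$ and $Y$ by the entries of Step 2. These entries are disjoint, so
$$\mathbb E\operatorname{var}(B,X+Y)\le\frac{D'}DW+\Big(1-\frac{D'}D\Big)L=\frac{\alpha^2}\varepsilon+(1-\alpha)L+o(1)=L-\frac{\varepsilon L^2}4+o(1).$$

Secondly, we show that $p-X-Y$ is negligible in the norm $\|x\|_B=\operatorname{var}(B,x)^{1/2}$. Each rail occurs at least $K$ times, so $\|r_u\|_B\le K^{-1/2}$. Let $\gamma_l$ be the root mean square of $\|g_u\|_B$ over $u\in O^l$. For $u$ in a hidden layer $O^l$, averaging (11) gives
$$g_u=\frac1K\sum_{e=(u,v)\in E_l}(b_e-r_u+g_v-x_e).$$

We bound the four averages in turn. The first two have norm at most $K^{-1/2}$. The third has root mean square at most $\gamma_{l+1}$, because $E_l$ is regular. For the fourth, suppose the $K$ matchings were sampled uniformly without replacement. The vectors $x_e$ of $G'$ leaving $u$ sum to zero, so two distinct samples have nonpositive expected inner product. By (12), the expectation of (10) would be at most $W/K$. Its minimum is therefore also at most $W/K$. Altogether,
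$$\gamma_l\le\gamma_{l+1}+\frac{2+\sqrt W}{\sqrt K}.$$

Since $\gamma_L=0$, all $\gamma_l$ are $o(1)$. By (11),
$$\|p-X-Y\|_B\le\sum_{v\in p}\big(\|r_v\|_B+2\|g_v\|_B\big).$$
Each node of $p$ is uniform in its layer, so the right side has root mean square $o(1)$. Minkowski's inequality finishes the proof. ∎

**Theorem 2** Fix $L\ge2$ and $\varepsilon>0$, and let $B$ range over the spanning lists with at most $(1+\varepsilon)(m-H)$ entries.

(a) Every tree-like $(L,D)$-regular network satisfies
$$\frac L{L+3}\,L\varphi(\varepsilon L)-o(1)\ \le\ \min_B\operatorname{var}_{\rm avg}(B)\ \le\ L\varphi(\varepsilon L)+o(1).$$

(b) Let $\Gamma(L,\varepsilon)$ be the supremum of $\min_B\operatorname{var}_{\max}(B)$ over all networks of depth $L$. If $\varepsilon\ge2/(L+3)$, then
$$\frac L{L+3}\cdot\frac1\varepsilon\le\Gamma(L,\varepsilon)\le\frac1\varepsilon.$$
Otherwise $L/2\le\Gamma(L,\varepsilon)\le2L-1$. In particular, $\Gamma(L,\varepsilon)$ equals $\min\{L,1/\varepsilon\}$ up to absolute constant factors.

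**Proof:** The function $z\varphi(z)$ is nondecreasing for $z\ge0$. Hence $\varphi((L+3)\varepsilon)\ge\frac L{L+3}\varphi(\varepsilon L)$, and Lemma 5 gives the lower bound in (a). Lemma 6 with $k=d+\lfloor\varepsilon d\rfloor$ gives variance at most $1/\varepsilon$, which is the upper bound in (a) for $\varepsilon L\ge2$. Lemma 7 gives it for $\varepsilon L<2$.

For (b), apply Lemma 5 to the networks of Property 1 and let $D\to\infty$. This yields $\Gamma(L,\varepsilon)\ge L\varphi((L+3)\varepsilon)$, which implies both lower bounds. The upper bounds are Lemmas 6 and 1. ∎

## 5 Conclusion

Among all networks of depth $L$, the direct-edge and cross-edge construction, with the choices of Lemma 1, has the best possible worst-case noise amplification, namely $2L-1$. Real coefficients do not improve this guarantee. In tree-like networks of large degree, an arbitrarily small fixed redundancy lowers the average amplification to about $L$. The optimum then decreases linearly until $\varepsilon L=2$ and follows $1/\varepsilon$ afterwards, up to the factor $1+3/L$. A guarantee that is independent of the depth therefore requires a constant fraction of extra paths.

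The lower bounds concern sparse networks of very large width, and their realizations by edge skipping. They can fail when all consecutive layers are fully connected, as the example in Section 2.2 shows. Two questions remain open: the smallest size of a network that forces amplification of order $L$, and the leading constant of $\Gamma(L,\varepsilon)$ for $0<\varepsilon L<2$.

## Appendix A

Table 1 lists the symbols used in more than one proof.

Table 1: Notations

| Notation | Description |
|---|---|
| $m,\ H,\ L$ | number of edges, number of hidden nodes, depth |
| $d=m-H$ | dimension of the path space |
| $n,\ D$ | width and degree of a regular network |
| $\Pi$ | orthogonal projection onto the path space |
| $B,\ k,\ \varepsilon$ | spanning list, its length, allowed redundancy |
| $\operatorname{var}(B,x)$ | least sum of squared coefficients representing $x$ |
| $F$ | edges on at most $D^4$ entries of $B$ |
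| $A_0,\ A$ | incidence matrix of $B$, and its columns in $F$ |
| $Q,\ Q_T$ | $(A^\top A+\eta I)^{-1}$, and its version for a ball $T$ |
| $\sigma_b$ | slack $1-b^\top Qb$ of row $b$ |
| $R_e,\ S_e$ | resistance and corrected slack of edge $e$ |
| $\tau$ | localization error in Lemma 3 |
| $\varphi$ | trade-off function |
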